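# Boosting *à la Carte* Takes $\tilde\Theta(\gamma^{-2/3})$ Rounds with Subquadratically Many Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting can grow linear separators, decision trees, oblique decision trees and recursive combinations of them. We ask whether any model lets a booster finish in few sequential rounds when its weak learner is *exhaustive*, that is, reports the edge of every base hypothesis. We work in the statistical query model, with decision stumps on $n$ Boolean variables, weak learning edge $\gamma$, tolerance polynomial in $\gamma$, and $n$ a large enough polynomial in $1/\gamma$. For any constant $c>0$, every learner that uses at most $n^{2-c}$ statistics needs $\tilde\Omega(\gamma^{-2/3})$ rounds to beat random guessing by a constant, whatever classifier it outputs. This is tight: a vote of oblique stumps can be boosted in $\tilde O(\gamma^{-2/3})$ rounds from $n\cdot\mathrm{poly}(1/\gamma)$ statistics. With $n^{3-c}$ statistics, enough for full covariance matrices, $\tilde\Omega(\gamma^{-1/3})$ rounds are still necessary.

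## 1 Introduction

A boosting algorithm works in rounds. It weights the examples, consults a weak learner, and uses the answer to choose the next weights. When the weak learner has edge $\gamma$, AdaBoost reaches error $\epsilon$ in $O(\gamma^{-2}\log(1/\epsilon))$ rounds [Freund and Schapire, 1997]. Top-down tree induction also boosts [Kearns and Mansour, 1999]. [Henry *et al.*, 2007] showed that both are instances of one algorithm, G$^2$, run on different decision graphs. Applying G$^2$ recursively, they obtained BoostODT, a booster for oblique decision trees, and they asked about the potential of other composite models.

One natural hope is speed, since all nodes on a level of a decision graph can be trained at once. Known lower bounds for parallel boosting say that about $\gamma^{-2}$ rounds remain necessary [Long and Servedio, 2013; Karbasi and Larsen, 2024]. These bounds rely on a weak learner that conceals its hypotheses. A stump learner conceals nothing: it computes the edge of every stump, and the booster may use them all. With this information, $\tilde O(\gamma^{-2/3})$ rounds suffice for a linear separator [Karmarkar *et al.*, 2026a]. The matching lower bound of [Kornowski and Shamir, 2025] is about solving a matrix game, so it does not constrain a booster that builds a tree or a network.

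We prove lower bounds that hold for every model. They apply to all learners that see the data through statistics accurate to a tolerance $\tau$. Up to factors polynomial in $\gamma\tau$ in the budget and logarithmic factors in the rounds, the results for stumps on $n$ variables are as follows.

| Budget of statistics | Rounds necessary | Rounds sufficient |
|---|---|---|
| from $n$ to $n^2$ (edges of all stumps) | $\gamma^{-2/3}$ | $\gamma^{-2/3}$ |
| from $n^2$ to $n^3$ (all pairwise correlations) | $\gamma^{-1/3}$ | $\gamma^{-2/3}$ |

The first line determines the exponent for all decision graphs and all depths of recursion. The second shows that splits fitted from covariance matrices still need polynomially many rounds. To our knowledge, no round lower bound polynomial in $1/\gamma$ was known for an explicit base class and an unrestricted output.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses earlier work, oblique trees and limitations. All proofs are in the appendix.

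## 2 Definitions and problem statement

Examples $(\boldsymbol x,y)\in\mathcal X\times\{-1,+1\}$ follow an unknown distribution $D$. The error of $H:\mathcal X\to\mathbb R$ is $\varepsilon(H,D)=\Pr_D[\mathrm{sign}(H(\boldsymbol x))\ne y]$. The *base class* is a known set of functions $h_1,\dots,h_N:\mathcal X\to[-1,1]$ that includes the constant $1$. We write $v_j(\boldsymbol x,y)=yh_j(\boldsymbol x)$. On $\mathcal X=\{-1,+1\}^n$, the *stumps* are the $2n+2$ functions $\pm1,\pm x_i$. The weak learning assumption is:

> (**WLA**) There is a probability vector $\boldsymbol u^\star$ such that $\sum_j u^\star_jv_j\ge\gamma$ on the support of $D$.

For a class closed under negation, the minimax theorem makes this equivalent to the usual form: every reweighting of $D$ admits a base hypothesis with edge at least $\gamma$ [Freund and Schapire, 1996].

A *statistic* is a function $\phi:\mathcal X\times\{-1,+1\}\to[-1,1]$. An oracle of tolerance $\tau$ answers it with any number within $\tau$ of $E_D\phi$ [Kearns, 1998].

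**Definition 1** *A **call of order $d$** submits a weighting $\omega:\mathcal X\times\{-1,+1\}\to[-1,1]$. It receives answers to all the statistics $\omega\,y\,h_{j_1}\cdots h_{j_d}$.*

Order 1 is the exhaustive weak learner. Order 2 also returns the weighted correlations between base hypotheses. For stumps, a call of order $d$ costs at most $(n+1)^d$ statistics.

**Definition 2** *A **$T$-round booster** is a randomized algorithm that submits $T$ batches of statistics, each chosen from the answers to the earlier batches, and then outputs a classifier.*

We do not restrict the weightings, the computation between rounds, or the classifier. Our problem is to find how small $T$ can be under the WLA.

## 3 The number of rounds of boosting

We begin with the lower bounds.

**Theorem 1** *Let $d\in\{1,2\}$, $0<\tau<1$ and $\gamma>0$, and put*
$$\beta=\left(18\,\gamma^{1/d}\ln(4/\tau)\right)^{1/3}.$$
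*Suppose $\beta\le1/10$ and $n\ge\gamma^{-3}$. Consider any $T$-round booster that submits at most $q$ statistics in total. There are a distribution $D$ on $\{-1,+1\}^n\times\{-1,+1\}$ satisfying the WLA for stumps, and an oracle of tolerance $\tau$, for which the output satisfies*
$$\varepsilon(H,D)\ \ge\ \max\left\{\frac12-3\beta\sqrt{T+1},\ \ \frac14e^{-40\beta^2(T+1)}\right\}-\tau \tag{1}$$
*with probability at least*
$$1-\frac{4(q+1)}{\tau^2(\gamma^3n)^{d+1}}. \tag{2}$$

(proof in appendix). A constant advantage therefore takes $\Omega(\beta^{-2})=\tilde\Omega(\gamma^{-2/(3d)})$ rounds.

The hard distribution starts from $k=\tilde\Theta(\beta^{-2})$ independent noisy copies of the label, each with edge about $\beta$. The variables show only the first copy and the *differences* of consecutive copies, scattered among irrelevant variables. The average of the copies is a telescoping combination of these variables, which gives the WLA with $\gamma\approx\beta/k$. Yet a difference looks irrelevant until its predecessor has been located, so the booster uncovers one copy per round.

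Pairwise correlations would expose the whole chain. For $d=2$ we cancel them exactly, using rare large deviations that only increase the margin.

We now give a booster that matches the case $d=1$. It keeps a classifier $H$, a weight function $w$ on examples, and a probability vector $\boldsymbol u$ on base hypotheses. Let $Z=E_Dw$, and write $E[f]=E_D[wf]/Z$. The parameters are
$$\delta=\frac{\gamma^{2/3}}{100},\qquad \eta=\frac1{9\sqrt\delta},\qquad \Lambda=\frac2\epsilon,\qquad B=\left\lfloor\frac2\gamma\right\rfloor,\qquad \nu=\left\lceil\frac{1+\lceil\delta^{-2}\rceil\ln(2N+2B+1)}{\delta}\right\rceil .$$

Put $z=\sum_ju_jv_j$ and
$$f_b=1_{[z\ge b\gamma/2]}-1_{[z\le-b\gamma/2]},\qquad b=1,\dots,B.$$
An *oblique stump* is a $\pm1$-valued threshold of a linear combination of base hypotheses. Thus $yf_b$ is an average of two oblique stumps. The *cells* are the $2B+1$ level sets of $\sum_bf_b$.

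Given a sample $\mathcal J$ of indices, define:

- $\mathcal F=\{v_j:j\in\mathcal J\}\cup\{f_1,\dots,f_B\}$;
- $\mathcal R$, the linear combinations of $\mathcal F$ whose coefficients have $\ell_1$ norm at most $1/4$;
- $\mathcal C$, the functions that equal $c_C(1-2\rho_C)$ on each cell $C$, for some $c_C\in[0,1]$ and $\rho_C\in\mathcal R$.

Functions in $\mathcal C$ are nonnegative. We use two measures of progress:
$$\Gamma(\rho)=E[\rho]-E[\rho^2],\qquad \Pi(\psi)=\eta\gamma E[\psi]-\ln\sum_ju_je^{\eta E[\psi v_j]} .$$
In Figure 1, hats denote estimates computed from the answers of the current round.

```
Input: γ, ε;   H ← 0;  w ← 1;  u ← uniform;
repeat
  draw a sample J of ν indices independently from u;
  in one round, for every cell C and every f ∈ F ∪ {1},
      call WL with the weightings w·1_C·f/Λ and y·w·1_C·f/Λ;
  if Ẑ ≤ ε/4, return H;
  (a) if some j has |Ê[v_j]| ≥ 3√δ:
          Leverage(sign(Ê[v_j])·√δ·v_j);
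  (b) else if some ρ ∈ R has Γ̂(ρ) ≥ 2δ:
          Leverage(ρ);
  (c) else if some ψ ∈ C has Π̂(ψ) ≥ 6δ:
          u_j ← u_j·exp(η·Ê[ψ v_j]) for all j;  normalize u;

Leverage(ρ):  H ← H + yρ;  w ← w·exp(−ρ);  set w to 0 wherever w > Λ;
```

Figure 1: ObliqueVote. WL is the exhaustive weak learner. In steps (b) and (c), R and C stand for $\mathcal R$ and $\mathcal C$. The function $y\rho$ depends only on $\boldsymbol x$.

**Theorem 2** *Suppose the WLA holds for a base class of size $N$. Let $0<\epsilon<1$ and $\tau\le10^{-6}\gamma^2\epsilon^2$. Against every oracle of tolerance $\tau$, ObliqueVote returns $H$ with $\varepsilon(H,D)\le\epsilon$, and its expected number of rounds is at most*
$$4+200\,\gamma^{-2/3}\ln(8N/\epsilon).$$
*Each round makes $O(\gamma^{-3}\log(2N/\gamma))$ calls of order 1. The output is a linear combination of base hypotheses and oblique stumps.*

(proof in appendix). The exponent comes from a dichotomy. Either the loss can be reduced by a fraction $\delta$, or some reweighting makes all edges $O(\sqrt\delta)$ and makes most of them, as measured by $\boldsymbol u$, only $O(\delta)$. In the second case $\boldsymbol u$ can take a step of length about $1/\sqrt\delta$, which brings it closer to $\boldsymbol u^\star$ by about $\gamma/\sqrt\delta$ in relative entropy. The two gains balance at $\delta\approx\gamma^{2/3}$.

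**Theorem 3** *Fix $0<\epsilon<1/2$, $0<c<1$, and a large enough constant $C_0$. Let $n=\lceil\gamma^{-C_0}\rceil$ and $\tau=10^{-6}\gamma^2\epsilon^2$. Consider boosters that use at most $n^{d+1-c}$ statistics and reach error $\epsilon$ with probability $2/3$ whenever the WLA holds for stumps. Let $T^\star_d$ be their least number of rounds. As $\gamma\to0$,*
$$\Omega\!\left(\frac{\gamma^{-2/3}}{\log^{2/3}(1/\gamma)}\right)\le T_1^\star\le O\!\left(\gamma^{-2/3}\log\frac1\gamma\right),\qquad T_2^\star=\Omega\!\left(\frac{\gamma^{-1/3}}{\log^{2/3}(1/\gamma)}\right).$$

(proof in appendix).

## 4 Discussion

### 4.1 Parallel boosting, matrix games and statistical queries

[Freund, 1995] proved that a black-box booster needs $\Omega(\gamma^{-2}\log(1/\epsilon))$ calls, using independent noisy copies of the label. [Long and Servedio, 2013] proved a parallel version. The trade-off between rounds and calls was then developed by [Karbasi and Larsen, 2024; Lyu *et al.*, 2024; da Cunha *et al.*, 2024]. Theorem 2 shows that their exponent 2 cannot hold in our model.

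For exact matrix-vector products, [Karmarkar *et al.*, 2026a] solve zero-sum games to accuracy $\gamma$ with $\tilde O(\gamma^{-2/3})$ products. [Karmarkar *et al.*, 2026b] study the parallel depth of the Euclidean version. The exponent in Theorem 2 is therefore not new, and their algorithm makes fewer calls than ours. The role of Theorem 2 is to attain that exponent with adversarially inexact answers, in the same model as Theorem 1.

[Kornowski and Shamir, 2025] prove the matching bound for deterministic game solvers; see [Diakonikolas and Kornowski, 2026] for subsequent work. These bounds, like those for parallel convex optimization [Nemirovski, 1994; Diakonikolas and Guzmán, 2019], concern algorithms that must output a solution vector. For unrestricted classifiers, [Dagan and Feldman, 2020] show that one round of statistical queries cannot efficiently learn large-margin halfspaces. [Daniely and Feldman, 2019] ask for trade-offs with more rounds.

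Our construction combines several known ideas. It uses Freund's noisy copies, and a chain of differences as in the worst-case quadratic of [Nesterov, 2004]. Revealing a few hidden directions per round goes back to [Nemirovski, 1994], and the Parseval argument to [Blum *et al.*, 1994]. Rare large values are used to match moments in [Dagan and Feldman, 2020].

### 4.2 Recursive boosting and oblique decision trees

In G$^2$, the weight of an example at a node is a function of the example and of earlier answers. Selecting the best stump at that node takes one call of order 1. This remains true under recursion. A level of an axis-parallel tree takes $O(1)$ rounds, and a level of BoostODT with $T_1$ stumps per split takes $O(T_1)$ rounds.

Fix $\gamma$ and $\tau$, and let $n$ grow. By Theorem 1, any such inducer that makes $o(n)$ calls, tolerates errors $\tau$ and guarantees a constant advantage must have
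$$T_1\times\text{depth}=\tilde\Omega(\gamma^{-2/3}).$$
This holds however it chooses its weights, splits and leaf values. Its number of nodes may be any function of $\gamma$. If each of the $T_1$ steps is instead a linear discriminant fit or a Newton step on a linear separator, the calls have order 2 and the bound is $\tilde\Omega(\gamma^{-1/3})$.

The same obstruction applies when the weak hypotheses are themselves trees.

**Theorem 4** *Fix $t\ge1$, and fix $d,\gamma,\tau$ as in Theorem 1. Let the base class be the $\pm1$-valued decision trees of depth at most $t$ on $n$ Boolean variables. For every $T$-round booster using $o(n^{t(d+1)})$ statistics, there are a distribution satisfying the WLA for this class and an oracle of tolerance $\tau$ for which (1) holds with probability $1-o(1)$ as $n\to\infty$.*

(proof in appendix). A call of order $d$ to this class can be answered to accuracy $2^{td}\tau$ from $O(n^{td})$ statistics, one per conjunction. The budget thus allows $o(n^t)$ exhaustive searches.

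### 4.3 What is not proved

The lower bounds concern algorithms that tolerate errors in their statistics. They are not circuit lower bounds for algorithms that read individual examples. They use the $\ell_1$ margin that is native to boosting, and do not give the same rates for the Euclidean margin.

They also stop below $n^3$ statistics, because third moments reveal our construction. We therefore do not settle the question of [Long and Servedio, 2013] for arbitrary polynomial work. Nor do we determine the exponent of $T_2^\star$.

## 5 Conclusion

With an exhaustive stump learner, inexact statistics and a subquadratic budget, boosting takes $\tilde\Theta(\gamma^{-2/3})$ rounds. A vote of oblique stumps attains this rate, and no decision graph or recursion improves its exponent. Covariance information still leaves a polynomial number of rounds. The exact exponent in that case is a natural next question.

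## References

[Blum *et al.*, 1994] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[da Cunha *et al.*, 2024] A. da Cunha, M. M. Høgsgaard, and K. G. Larsen. Optimal parallelization of boosting. In *NeurIPS*, 2024.

[Dagan and Feldman, 2020] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

[Daniely and Feldman, 2019] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

[Diakonikolas and Guzmán, 2019] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. In *COLT*, 2019.

[Diakonikolas and Kornowski, 2026] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

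[Freund, 1995] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[Freund and Schapire, 1996] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *COLT*, 1996.

[Freund and Schapire, 1997] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55:119–139, 1997.

[Henry *et al.*, 2007] C. Henry, R. Nock, and F. Nielsen. Real boosting a la carte with an application to boosting oblique decision trees. In *IJCAI*, 2007.

[Karbasi and Larsen, 2024] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In *ALT*, 2024.

[Karmarkar *et al.*, 2026a] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[Karmarkar *et al.*, 2026b] I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

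[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 45:983–1006, 1998.

[Kearns and Mansour, 1999] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 58:109–128, 1999.

[Kornowski and Shamir, 2025] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. In *COLT*, 2025, and extended version.

[Long and Servedio, 2013] P. Long and R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 14:3105–3128, 2013.

[Lyu *et al.*, 2024] X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. In *SODA*, 2024.

[Nemirovski, 1994] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

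## 6 Appendix

### Proof of Theorem 1

**The chain.** Let $k=\lceil8\ln(4/\tau)/\beta^2\rceil$. Then $k+1\le9\ln(4/\tau)/\beta^2$, so
$$(k+1)/\beta\le\tfrac12\gamma^{-1/d}. \tag{3}$$
Choose $L$ and $p$ as follows.

- If $d=1$, let $L=2$ and $p=0$.
- If $d=2$, let $L$ be the least multiple of 4 with $L\ge4k/\beta$, and let $p\le1/2$ solve $p(1-p)=4/L^2$. Then $p\le8/L^2\le\beta^2$. By (3), $L\le4(k+1)/\beta\le2\gamma^{-1/2}$.

Put $\beta_j=2\beta-(j-1)pL/2$. Since $pL/2\le\beta/k$, we have $\beta_j\in[\beta,2\beta]$ for $1\le j\le k$.

Take independent variables $a_j\in\{-1,0,1\}$ and $\xi_j\in\{0,1\}$, for $1\le j\le k$, with
$$\Pr[a_j=\pm1]=\tfrac12\left(\tfrac12\pm\beta_j\right)^2,\qquad\Pr[\xi_j=1]=p .$$
Then $a_j$ has mean $\beta_j$ and variance $1/4$. Define
$$M_1=\frac{a_1}L,\qquad M_j=\frac{a_j-a_{j-1}}L+\frac{\xi_j+\xi_{j-1}}4\quad(2\le j\le k).$$
Let $K=L^2$. In both cases $|M_j|\le1$, and $K$ and $KM_j$ are even integers. Using fresh randomness for each $j$, draw the *cluster* $V_j\in\{-1,+1\}^K$ uniformly among the strings with average $M_j$.

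**Lemma 1** *(i) For every $i$, $(V_1,\dots,V_{i-1})$ is independent of $(V_{i+1},\dots,V_k)$. (ii) Every product of between 1 and $d$ distinct bits of $V_2,\dots,V_k$ has mean zero.*

*Proof.* In (i), the first tuple uses only the $a_j,\xi_j$ with $j<i$, and the second only those with $j\ge i$.

For $j\ge2$, each bit of $V_j$ has mean
$$EM_j=\frac{\beta_j-\beta_{j-1}}L+\frac p2=0 .$$
This proves (ii) for $d=1$. For $d=2$ and $j\ge2$,
$$EM_j^2=\frac1{2K}+\frac{p(1-p)}8=\frac1K,\qquad E[M_jM_{j+1}]=-\frac1{4K}+\frac{p(1-p)}{16}=0 .$$
By exchangeability, the product of two distinct bits of $V_j$ has mean $(K\,EM_j^2-1)/(K-1)=0$. The product of bits from different clusters $j,j'$ has mean $E[M_jM_{j'}]$. This is zero for adjacent clusters by the display, and for the others by (i). ∎

**Hiding the chain.** There are $m=kK$ bits in the clusters. By (3) and $\beta\le1/10$, we have $m\le\gamma^{-3/2}/5$. Give each bit its own block of $s=\lfloor n/m\rfloor$ variables, and a position in that block. Let $\pi$ denote these positions, chosen independently and uniformly. Note that
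$$m/s\le2m^2/n\le1/(\gamma^3n)\le1. \tag{4}$$

Given $\pi$, define the distribution $P_r$ as follows. The label $y$ is uniform and independent of the chain. The bits of $yV_1,\dots,yV_r$ are written at their positions. All other variables are independent and uniform. For $r>k$, set $P_r=P_k$.

Let $D$ be $P_k$ conditioned on $\sum_ja_j\ge\beta k/2$. By Hoeffding's inequality, this event fails with probability at most $e^{-\beta^2k/8}\le\tau/4$. So every statistic satisfies
$$|E_D\phi-E_{P_k}\phi|\le\tau/2. \tag{5}$$

To verify the WLA, give each position of cluster $j$ the weight $2(k-j+1)/(k(k+1)K)$. These weights sum to 1. Since $\xi_j\ge0$, telescoping shows that the margin on the support of $D$ is
$$\frac2{k(k+1)}\sum_j(k-j+1)M_j\ \ge\ \frac2{k(k+1)L}\sum_ja_j\ \ge\ \frac\beta{L(k+1)}\ \ge\ \gamma .$$
The last step uses (3) and the bounds on $L$.

**Lemma 2** *Fix $r\ge0$, the positions of the first $r$ clusters, and a statistic $\phi$. Over the remaining positions,*
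$$\Pr\left[|E_{P_k}\phi-E_{P_{r+d}}\phi|>\tau/2\right]\le4\tau^{-2}(m/s)^{d+1}.$$

*Proof.* We may assume $r+d<k$. Let $\sigma=(y,V_1,\dots,V_r)$. Given $\sigma$, the statistic is a function $\phi_\sigma$ of the variables not yet fixed. Let $\widehat{\phi_\sigma}$ be its Fourier transform under the uniform distribution.

Below, $S$ ranges over sets of bits of clusters $r+1,\dots,k$, and $V_S$ is the product of the bits in $S$. A character that contains an unplanted variable has mean zero. Hence
$$E_{P_k}[\phi\mid\sigma]=\sum_S\widehat{\phi_\sigma}(\pi(S))\,y^{|S|}\,E[V_S\mid\sigma].$$
The same formula holds for $P_{r+d}$, restricted to sets within clusters $r+1,\dots,r+d$. The difference $\Delta=E_{P_k}\phi-E_{P_{r+d}}\phi$ therefore involves only sets that meet a later cluster.

Suppose such a set has $|S|\le d$. Then it misses some cluster $i\in\{r+1,\dots,r+d\}$. The part of $S$ beyond cluster $i$ is nonempty. By Lemma 1, its product has mean zero and is independent of the pair formed by $\sigma$ and the other bits of $S$. So $E[V_S\mid\sigma]=0$.

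Only sets with $|S|>d$ remain. Jensen's and the Cauchy–Schwarz inequalities give
$$\Delta^2\le\Big(\sum_{|S|>d}s^{-|S|}\Big)\;E_\sigma\sum_Ss^{|S|}\,\widehat{\phi_\sigma}(\pi(S))^2 .$$
The first factor is at most $\sum_{i>d}(m/s)^i/i!\le(m/s)^{d+1}$.

Now average over positions. The term of $S$ in the second factor becomes the total Fourier weight of the sets with exactly one variable in each block of $S$ and none elsewhere. These families are disjoint for different $S$, so by Parseval's identity their total weight is at most 1. Thus $E_\pi\Delta^2\le(m/s)^{d+1}$, and Markov's inequality completes the proof. ∎

**The oracle.** Consider the *ideal run*, in which a statistic $\phi$ submitted in round $i$ receives the answer $E_{P_{id}}\phi$. Treat the error indicator of the final classifier as one more statistic, submitted in round $T+1$.

The statistics of round $i$ depend only on the booster's coins and the positions of the first $(i-1)d$ clusters. Apply Lemma 2, (4), (5) and a union bound. With probability at least (2), over $\pi$ and the coins, all ideal answers are within $\tau$ of their values under $D$. Fix a $\pi$ for which this holds with at least that probability over the coins.

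The actual oracle returns the ideal answer when it is within $\tau$, and the exact value otherwise. On the event above the two runs coincide, and
$$\varepsilon(H,D)\ge\varepsilon(H,P_r)-\tau,\qquad r=\min\{k,d(T+1)\}.$$

**The remaining uncertainty.** Under $P_r$, the observation is generated from $(ya_j,y\xi_j)_{j\le r}$ by a random map that does not otherwise depend on $y$. The Hellinger affinity between the laws of $a_j$ and $-a_j$ is $1-2\beta_j^2$. Between those of $\xi_j$ and $-\xi_j$ it is $1-p$. The two conditional laws of the tuple thus have affinity $A\ge(1-9\beta^2)^r$.

Their total variation distance is at most $\sqrt{1-A^2}$. Every classifier therefore has
$$\varepsilon(H,P_r)\ge\tfrac12\left(1-\sqrt{1-A^2}\right)\ge A^2/4 .$$
Since $r\le2(T+1)$ and $9\beta^2\le0.09$,
$$A^2\ge\max\left\{1-36\beta^2(T+1),\ e^{-40\beta^2(T+1)}\right\}.$$
This gives (1). ∎

### Proof of Theorem 2

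Note that $\delta\le1/100$ and $\gamma=1000\,\delta^{3/2}$.

**Accuracy of the estimates.** The calls provide all $E_D[w1_Cfv_j]$ to accuracy $\Lambda\tau$. Through the constant hypothesis, they also provide all $E_D[w1_Cf]$. There are at most $5/\gamma$ cells, and each $f_b$ is constant on every cell.

Hence each of
$$Z,\quad ZE[v_j],\quad Z\Gamma(\rho),\quad ZE[\psi],\quad ZE[\psi v_j]\qquad(\rho\in\mathcal R,\ \psi\in\mathcal C)$$
is a linear combination of these quantities, with coefficients of $\ell_1$ norm at most $8/\gamma$. Each has absolute value at most $3Z/2$. We estimate it by the same combination of the answers, with error at most
$$e_0=8\Lambda\tau/\gamma\le16\cdot10^{-6}\gamma\epsilon .$$

If the algorithm stops, then $Z\le\epsilon/2$. Otherwise $Z>\epsilon/8$, and dividing by $\hat Z>\epsilon/4$ gives estimates $\hat E$ and $\hat\Gamma$ with error at most
$$2.5\,e_0/\hat Z\le10e_0/\epsilon\le\delta^{3/2}. \tag{6}$$
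We compute $\hat\Pi$ from $\hat E$, so $|\hat\Pi-\Pi|\le2\eta\delta^{3/2}\le\delta$ on $\mathcal C$.

**Steps (a) and (b).** By (6), the leveraged function has $\Gamma(\rho)\ge\delta$. In case (a) this is because $E[\rho]\ge2\delta$ and $E[\rho^2]\le\delta$. Since $|\rho|\le1$,
$$E[e^{-\rho}]\le1-\Gamma(\rho)\le1-\delta .$$
So $Z$ shrinks by a factor of at most $1-\delta$. There are at most $1+\delta^{-1}\ln(8/\epsilon)$ such steps.

Setting a weight to zero removes more than $\Lambda$ from it. By induction, $Z+\Lambda\Pr_D[w=0]\le1$. Every other example has $w=e^{-yH}$, which is at least 1 if the example is misclassified. On stopping,
$$\varepsilon(H,D)\le Z+1/\Lambda\le\epsilon .$$

**Step (c).** Since $\psi\ge0$, the WLA gives $\sum_ju_j^\star E[\psi v_j]\ge\gamma E[\psi]$. The update lowers the relative entropy $\mathrm{KL}(\boldsymbol u^\star\|\boldsymbol u)$ by
$$\eta\sum_ju_j^\star\hat E[\psi v_j]-\ln\sum_ju_je^{\eta\hat E[\psi v_j]}\ \ge\ \hat\Pi(\psi)-2\eta\delta^{3/2}\ \ge\ 5\delta .$$
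The relative entropy starts at no more than $\ln N$. There are at most $(\ln N)/(5\delta)$ such steps.

**Good samples.** We use Maurey's sparsification [Pisier, 1981]. Let $\mathcal A$ be the set of averages of $\lceil\delta^{-2}\rceil$ functions taken, with repetition, from
$$\{0\}\cup\{\pm v_j/4:j\le N\}\cup\{\pm f_b/4:b\le B\}.$$
This set does not depend on $\mathcal J$. Every $\rho\in\mathcal R$ is the mean of a random function from the displayed list. Averaging independent draws shows that some $\rho'\in\mathcal A$ has $E[(\rho-\rho')^2]\le\delta^2$.

For $\rho'\in\mathcal A$, put
$$\mathcal I(\rho')=\{j:|E[(1-2\rho')v_j]|>14\delta\}.$$
Call $\mathcal J$ *good* if it meets every $\mathcal I(\rho')$ of $\boldsymbol u$-mass greater than $\delta$. Given the past, it fails to be good with probability at most $|\mathcal A|e^{-\delta\nu}\le1/e$.

**Lemma 3** *Suppose $\mathcal J$ is good, the algorithm does not stop, and neither (a) nor (b) applies. Then some $\psi\in\mathcal C$ has $\Pi(\psi)\ge7\delta$, so (c) applies.*

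*Proof.* By (6), $|E[v_j]|\le4\sqrt\delta$ for all $j$, and $\Gamma\le3\delta$ on $\mathcal R$. Let $\rho_0$ maximize $\Gamma$ over the convex set $\mathcal R$, and put $\psi_0=1-2\rho_0\in[1/2,3/2]$. First-order optimality gives, for all $\rho\in\mathcal R$,
$$E[\psi_0\rho]\le E[\psi_0\rho_0]=\Gamma(\rho_0)-E[\rho_0^2].$$
Taking $\rho=0$ and then $\rho=\pm f/4$, we obtain
$$E[\rho_0^2]\le3\delta,\qquad|E[\psi_0f]|\le12\delta\quad(f\in\mathcal F). \tag{7}$$
In particular, $|E[\psi_0v_j]|\le(4+2\sqrt3)\sqrt\delta$ for every $j$.

Choose $\rho'\in\mathcal A$ with $E[(\rho_0-\rho')^2]\le\delta^2$. Replacing $\rho_0$ by $\rho'$ changes each $E[\psi_0v_j]$ by at most $2\delta$. By (7), $\mathcal J$ misses $\mathcal I(\rho')$, so this set has $\boldsymbol u$-mass at most $\delta$. Outside it, $|E[\psi_0v_j]|\le16\delta$.

Next we trim $\psi_0$. Go through the cells in decreasing order of $\sum_bf_b$, and scale $\psi_0$ down on them until exactly $12\delta$ has been removed from $E[\psi_0]$. Each visited cell is emptied, except possibly the last. The result is some $\psi\in\mathcal C$ with $E[\psi]\ge1/2-12\delta\ge1/3$.

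We claim that $E[\psi f_b]\le0$ for every $b$. This is clear if $\{f_b=1\}$ has lost all its mass. Otherwise all $12\delta$ was removed from $\{f_b=1\}$, and the claim follows from (7).

Write $g_j=E[\psi v_j]$. Since $z\le\frac\gamma2(1+\sum_bf_b)$ pointwise,
$$\sum_ju_jg_j=E[\psi z]\le\frac\gamma2E[\psi]. \tag{8}$$
Trimming changes each $E[\psi_0v_j]$ by at most $12\delta\le1.2\sqrt\delta$. So $|g_j|\le9\sqrt\delta$ for all $j$, and $|g_j|\le28\delta$ outside $\mathcal I(\rho')$. It follows that $\eta|g_j|\le1$ and
$$\sum_ju_jg_j^2\le784\delta^2+81\delta^2\le900\delta^2. \tag{9}$$

Finally, use $e^a\le1+a+a^2$ for $|a|\le1$, together with (8) and (9):
$$\Pi(\psi)\ge\eta\gamma E[\psi]-\eta\sum_ju_jg_j-\eta^2\sum_ju_jg_j^2\ge\frac{\eta\gamma}6-900\eta^2\delta^2=\left(\frac{1000}{54}-\frac{900}{81}\right)\delta\ge7\delta .$$
∎

Every round with a good sample therefore stops or makes a step. There are at most $2+\delta^{-1}\ln(8N/\epsilon)$ such rounds. Each round has a good sample with conditional probability at least $1/2$, which gives the stated expectation. The number of calls per round is at most $2(2B+1)(\nu+B+1)=O(\gamma^{-3}\log(2N/\gamma))$. ∎

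### Proof of Theorem 3

With $q\le n^{d+1-c}$, the failure probability in (2) is $O(n^{-c}\gamma^{-13})$. It tends to zero if $C_0>13/c$. By (1), error at most $\epsilon$ then requires $3\beta\sqrt{T+1}\ge1/2-\epsilon-\tau$. This gives both lower bounds.

For the upper bound, stop ObliqueVote after three times the number of rounds in Theorem 2. By Markov's inequality, it has finished with probability at least $2/3$. It uses $n\cdot\tilde O(\gamma^{-11/3})$ statistics. This is at most $n^{2-c}$ for small $\gamma$, provided $C_0\ge4/(1-c)$. ∎

### Proof of Theorem 4

Use the chain of Theorem 1, but give each of its $m$ bits $t$ blocks of size $s=\lfloor n/(tm)\rfloor$, with one random position in each. To plant a bit, draw the $t$ variables at its positions uniformly, subject to their product being that bit times $y$. A product of $t$ variables is a tree of depth $t$, so the WLA holds as before.

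In Lemma 2, let $\sigma$ also include the planted variables of the first $r$ clusters. A character of the other variables has zero conditional mean unless it is a union of complete groups of $t$ planted variables. A set $S$ of bits now has $s^{t|S|}$ equally likely placements. The proof therefore goes through with $s^t$ in place of $s$.

The rest of the argument is unchanged. The failure probability is at most $4(q+1)\tau^{-2}(m/s^t)^{d+1}$, which is $o(1)$ when $q=o(n^{t(d+1)})$. ∎
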